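\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\HH}{\mathbb{H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of the multipole and local expansions\\
for the Robin Green's function of the half-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the expansion theorem behind the fast
multipole method (FMM) of Xiang, Wang, Zhang and Cai for the Laplace equation in
a half-plane with impedance $\kappa=Z+\ri\varepsilon$, $Z>0$, $\varepsilon>0$.
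The reaction kernel solves a first-order differential equation. Integrating it
along a segment shows that the multipole and local expansions are Taylor series,
which converge when the offset from the center is smaller than the distance $r$
from the center to the other point. No contour deformation, case distinction or
special function is needed. We then bound all the coefficients by rotating one
ray. This gives the lossless case $\varepsilon=0$ and, for separated sources and
targets, exponential truncation estimates with explicit constants. The prefactor
is at most linear in $|\kappa|r$ when the truncation order satisfies
$p+1\ge e|\kappa|r$. For unrestricted $p$ it is exponential in $|\kappa|r$, and
an example shows that it cannot be polynomial.

\medskip\noindent
\textbf{Keywords} Fast multipole method $\cdot$ Laplace equation $\cdot$
Robin boundary condition $\cdot$ Truncation error
\end{abstract}

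\section{Introduction}

Small time-harmonic waves on deep water are described by a harmonic function in
a half-plane that satisfies a Robin condition on the boundary \cite{WL}. A
complex coefficient in this condition accounts for dissipation. Scattering by
bodies in the water leads to boundary integral equations with dense matrices,
and the fast multipole method (FMM) of Rokhlin \cite{R} and Greengard and
Rokhlin \cite{GR} is a standard way to apply such matrices. The method requires
convergent far-field expansions of the Green's function.

Hein, Dur\'an and N\'ed\'elec \cite{HDN} expressed the Robin Green's function
through exponential integrals, and P\'erez-Arancibia et al.\ \cite{PRHD} built a
fast boundary element method by expanding that expression. For layered media,
Zhang, Wang and Cai \cite{ZWC,WZC} developed a convergence theory that starts
from the Sommerfeld integral instead. Their treatment of the Laplace equation
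\cite{WZC} uses densities that are bounded and analytic in a half-plane, whereas
the Robin density has a pole.

Xiang, Wang, Zhang and Cai \cite{XWZC} carried the Sommerfeld approach over to
the Robin problem. Their main result, Theorem 2.1, expands the integral in
powers of an offset. Expanding under the integral sign is justified directly
only when the offset is smaller than the \emph{vertical} distance, and the
difficulty is to reach the \emph{Euclidean} distance. Their proof moves the
contour, exchanges sum and integral, and moves the contour back, in five cases
determined by the positions of the point and the pole. Their error analysis goes
through these cases again and needs a further appendix of contour estimates.

In this article, we replace both arguments. Write the kernel as a holomorphic
function $F_0$ on $\Re w>0$. The operator $d/dw+\kappa$ cancels the pole of the
density, so that $F_0'+\kappa F_0=-1/(2\pi w)$. Hence $F_0(w-h)$ is given by a
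formula that is visibly holomorphic for $|h|<|w|$, and Taylor's theorem finishes
the proof. For the error analysis we write the coefficients as integrals over a
line of images and turn that line until it is perpendicular to $w$. This yields
the estimates of \cite[Section 3]{XWZC} with explicit constants. Those estimates
need either a lower bound on the truncation order or a constant that depends on
the impedance and the distance, and we prove both versions.

The ingredients are classical. Reducing the free-surface condition to a
first-order equation is an old device of water wave theory
\cite[Section 13]{WL}. Our equation is also the first case of the recurrence
\cite[(2.46)]{XWZC}, which is used there for numerical evaluation. The
analyticity of the kernel is implicit in the closed form of \cite{HDN,PRHD},
provided that one follows a branch of the exponential integral across the disc
of convergence. Lines of images are well known for impedance problems
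\cite{OGP}, and Xia et al.\ \cite{XWLW} recently used them to estimate FMM
truncation errors for the Helmholtz equation. Integration along a perpendicular
ray comes from the theory of error bounds for asymptotic expansions; see Olver
\cite{O}, and Nemes \cite[Appendix A]{N} for bounds related to our
Lemma~\ref{lem:key}. Our contribution is the short proof assembled from these
ideas. It assumes no result from these works.

The paper is organized as follows. Section~\ref{sec:fmm} states the expansion
theorem and derives the FMM operators. Section~\ref{sec:error} contains the error
analysis, and Section~\ref{sec:example} shows why the truncation order enters
its constants. Section~\ref{sec:conclusion} concludes. The expansion theorem is
proved in Appendix A and the coefficient estimate in Appendix B.

\section{Expansion theory for Laplace equation in half-plane}\label{sec:fmm}

We first rewrite the reaction kernel in one complex variable, and then state its
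expansions.

\subsection{The Green's function and its reaction kernel}

Let $\mathbb R^2_\pm=\{(x,y):\pm y>0\}$, and let $\kappa=Z+\ri\varepsilon$ with
$Z>0$ and $\varepsilon>0$. This is the impedance called $Z_\varepsilon$ in
\cite{XWZC}. The Green's function in $\mathbb R^2_+$ for the boundary condition
$-\partial_yG=\kappa G$ is
\[
G(\bs r,\bs r')=-\frac{1}{2\pi}\ln|\bs r-\bs r'|
+\frac{1}{2\pi}\ln|\bs r-\bs r'_{\rm im}|
+\mathcal I_0(x-x',y+y')+\mathcal I_0(x'-x,y+y'),
\]
where $\bs r'_{\rm im}=(x',-y')$ and
\begin{equation}\label{eq:def}
\mathcal I_n(x,y)=F_n(y-\ri x),\qquad
F_n(w)=\frac{1}{2\pi n!}\int_0^\infty
\frac{\lambda^ne^{-\lambda w}}{\lambda-\kappa}\,d\lambda,\qquad n\ge0 .
\end{equation}
The logarithms are covered by the classical FMM, and the last two terms differ
by a reflection in $x$. It is therefore enough to study $F_0$.

Since $|\lambda-\kappa|\ge\varepsilon$, each $F_n$ is holomorphic in
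$\HH=\{w:\Re w>0\}$, and differentiation under the integral sign gives
\begin{equation}\label{eq:der}
F_n=\frac{(-1)^n}{n!}F_0^{(n)} .
\end{equation}
The denominator cancels in the combination $nF_n-\kappa F_{n-1}$, so
\begin{equation}\label{eq:rec}
nF_n(w)-\kappa F_{n-1}(w)
=\frac{1}{2\pi(n-1)!}\int_0^\infty\lambda^{n-1}e^{-\lambda w}\,d\lambda
=\frac{1}{2\pi w^n},\qquad n\ge1 .
\end{equation}

\subsection{Expansions and operators of the fast multipole method}

The following theorem contains \cite[Theorem 2.1]{XWZC}. Its proof, in
Appendix A, uses only \eqref{eq:der} and the case $n=1$ of \eqref{eq:rec}.

\begin{theorem}\label{thm:main}
Let $Z>0$ and $\varepsilon>0$. If $w\in\HH$, $w-h\in\HH$ and $|h|<|w|$, then
\begin{equation}\label{eq:taylor}
F_0(w-h)=\sum_{n=0}^\infty F_n(w)\,h^n .
\end{equation}
In particular, for $\bs r=(x,y)\in\mathbb R^2_+$ and
$\bs r'=(x',y')\in\mathbb R^2_-$,
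\begin{align}
\mathcal I_0(x-x',y-y')&=\sum_{n=0}^\infty\ri^{-n}(x'+\ri y')^n\,\mathcal I_n(x,y)
&&\text{if }|\bs r|>|\bs r'|,\label{eq:ME0}\\
\mathcal I_0(x-x',y-y')&=\sum_{n=0}^\infty\ri^{n}(x+\ri y)^n\,\mathcal I_n(-x',-y')
&&\text{if }|\bs r|<|\bs r'|.\label{eq:LE0}
\end{align}
\end{theorem}

\begin{remark}
The form \eqref{eq:taylor} allows $\Re h$ to have either sign, as the FMM
requires, since a particle may lie above or below the center of its box.
Differentiating it $m$ times in $h$ gives, under the same hypotheses,
\begin{equation}\label{eq:taylorm}
F_m(w-h)=\sum_{n=0}^\infty\binom{n+m}{m}F_{n+m}(w)\,h^n,\qquad m\ge0 .
\end{equation}
The lossless case is treated in Corollary~\ref{cor:lossless}.
\end{remark}

From now on we identify a point $(x,y)$ with $y-\ri x$. This preserves distances
and maps $\mathbb R^2_+$ onto $\HH$. Consider finitely many charges $Q_j$ at
image points $z_j$, a source center $c'$, a target $z$ and a target center $c$,
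with
\[
\Re z_j<0,\quad \Re c'<0,\quad \Re z>0,\quad \Re c>0,\qquad
|z_j-c'|\le a,\quad |z-c|\le b .
\]
For square boxes of sides $d_s$ and $d_t$ one takes $a=d_s/\sqrt2$ and
$b=d_t/\sqrt2$. Put
\[
\Phi(z)=\sum_jQ_jF_0(z-z_j),\qquad Q=\sum_j|Q_j| .
\]
In this notation the operators of \cite{XWZC}, truncated at an order $p\ge0$,
are as follows.

\begin{itemize}
\item \textbf{Source-to-Multipole (S2M).} If $|z-c'|>a$, then \eqref{eq:taylor}
with $w=z-c'$ and $h=z_j-c'$ gives the multipole expansion
\begin{equation}\label{eq:ME}
\Phi(z)=\sum_{n=0}^\infty\alpha_nF_n(z-c'),\qquad
\alpha_n=\sum_jQ_j(z_j-c')^n .
\end{equation}
We write $\Phi^p_{ME}$ for the sum of the terms with $n\le p$.

\item \textbf{Multipole-to-Multipole (M2M).} By the binomial formula, the
coefficients about a new center $\tilde c'$ are
\begin{equation}\label{eq:M2M}
\tilde\alpha_n=\sum_{m=0}^n\binom nm(c'-\tilde c')^{n-m}\alpha_m
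=\sum_jQ_j(z_j-\tilde c')^n .
\end{equation}

\item \textbf{Source-to-Local (S2L).} If $|z-c|<\min_j|c-z_j|$, then
\eqref{eq:taylor} with $w=c-z_j$ and $h=c-z$ gives the local expansion
\begin{equation}\label{eq:LE}
\Phi(z)=\sum_{n=0}^\infty\beta_n(c-z)^n,\qquad \beta_n=\sum_jQ_jF_n(c-z_j).
\end{equation}
We write $\Phi^p_{LE}$ for the sum of the terms with $n\le p$.

\item \textbf{Local-to-Local (L2L).} The polynomial $\Phi^p_{LE}$ is rewritten
about a new center $\tilde c$:
\begin{equation}\label{eq:L2L}
\Phi^p_{LE}(z)=\sum_{m=0}^p\breve\beta_m(\tilde c-z)^m,\qquad
\breve\beta_m=\sum_{n=m}^p\binom nm(c-\tilde c)^{n-m}\beta_n .
\end{equation}

\item \textbf{Multipole-to-Local (M2L).} If $|c-c'|>a+b$, we expand each term of
$\Phi^p_{ME}$ by \eqref{eq:taylorm} with $w=c-c'$ and $h=c-z$. Truncation gives
\begin{equation}\label{eq:M2L}
\Phi^p_{M2L}(z)=\sum_{n=0}^p\sum_{m=0}^p
\binom{n+m}{m}\alpha_mF_{n+m}(c-c')\,(c-z)^n .
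\end{equation}
\end{itemize}

\section{Error analysis}\label{sec:error}

All the estimates in this section come from one lemma, proved in Appendix B. It
splits $F_n$ into a surface wave and a part that decays like $|w|^{-n}$.

\begin{lemma}\label{lem:key}
Let $Z>0$, $\varepsilon>0$, $w\in\HH$ and $n\ge1$. Put $\sigma=1$ if
$\Im(\kappa w)<0$, and $\sigma=0$ otherwise. Then
\begin{equation}\label{eq:image}
F_n(w)=\frac1{2\pi}\int_0^{\ri\infty}
\frac{e^{\kappa\zeta}}{(w+\zeta)^{n+1}}\,d\zeta
\end{equation}
and
\begin{equation}\label{eq:split}
\Big|F_n(w)-\ri\sigma\frac{\kappa^n}{n!}e^{-\kappa w}\Big|\le\frac1{4|w|^n}.
\end{equation}
In particular,
\begin{equation}\label{eq:key}
|F_n(w)|\le\frac1{4|w|^n}+\frac{|\kappa|^n}{n!}.
\end{equation}
\end{lemma}

\begin{corollary}\label{cor:lossless}
Fix $Z>0$. For $w\in\HH$ and $n\ge0$, the value $F_n(w)$ has a limit as
$\varepsilon\downarrow0$. Take this limit as the definition for $\varepsilon=0$.
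Then \eqref{eq:rec}, Theorem~\ref{thm:main}, \eqref{eq:taylorm} and
\eqref{eq:key} hold for $\varepsilon=0$. For fixed $w$, $h$ and $m$, the series
\eqref{eq:taylor} and \eqref{eq:taylorm} converge uniformly in $\varepsilon\ge0$.
\end{corollary}

\begin{proof}
The limit exists for $n\ge1$ by dominated convergence in \eqref{eq:image}, and
then for $n=0$ by \eqref{eq:rec}. Both \eqref{eq:rec} and \eqref{eq:key} pass to
the limit. Write $w=y-\ri x$. If $\sigma=1$, then $\varepsilon y<Zx$, so
$\Re(\kappa w)>0$ and $|\kappa|\le K:=Z|w|/y$. Thus \eqref{eq:split} gives
$|F_n(w)|\le\frac14|w|^{-n}+K^n/n!$ for all $n\ge1$ and all $\varepsilon>0$,
hence also for $\varepsilon=0$. When $|h|<|w|$, this is a summable majorant for
both series that does not depend on $\varepsilon$. The series therefore converge
uniformly, and we may let $\varepsilon\downarrow0$ term by term.
\end{proof}

For the rest of this section, $Z>0$ and $\varepsilon\ge0$. The recurrence gains
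a factor $1/n$ in \eqref{eq:key}. To record this, define for $p\ge0$ the
increasing function
\[
M_p(\rho)=\frac{1+\rho}{4}+\sup_{n>p}\frac{\rho^n}{(n-1)!},\qquad\rho\ge0 .
\]

\begin{lemma}\label{lem:coef}
For $w\in\HH$ and $n>p\ge0$,
\begin{equation}\label{eq:coef}
|F_n(w)|\le\frac{M_p(|\kappa w|)}{n|w|^n}.
\end{equation}
Moreover,
\begin{equation}\label{eq:M}
M_p(\rho)\le\frac32\max\{\rho,1\}\quad\text{if }p+1\ge e\rho,\qquad
M_p(\rho)\le\frac{1+\rho}{4}+\rho e^{\rho}\quad\text{for all }p .
\end{equation}
\end{lemma}

\begin{proof}
For $n=1$, \eqref{eq:coef} follows from \eqref{eq:key}. For $n\ge2$, put
$\rho=|\kappa w|$ and use \eqref{eq:key} to bound $F_{n-1}$ in \eqref{eq:rec}:
\[
n|w|^n|F_n(w)|\le\frac1{2\pi}+\frac\rho4+\frac{\rho^n}{(n-1)!}\le M_p(\rho).
\]
The quantity $\rho^{n-1}/(n-1)!$ is always at most $e^\rho$. If $n\ge e\rho$, it
is at most $n^ne^{1-n}/n!$, and this is at most $1$ because
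$\ln n!\ge\int_1^n\ln t\,dt$. These two bounds give \eqref{eq:M}.
\end{proof}

Taking $p=n-1$ gives
$|\mathcal I_n(x,y)|\le\frac32\max\{|\kappa||\bs r|,1\}/(n|\bs r|^n)$ for
$n\ge e|\kappa||\bs r|$. This is \cite[Lemma 3.2]{XWZC} with an explicit
constant, and with $|\kappa||\bs r|$ in place of its square. The truncation
estimates now follow by summing geometric series, as in \cite{GR,XWZC}.

\begin{theorem}\label{thm:ME}
If $q=a/|z-c'|<1$, then for every $p\ge0$,
\begin{equation}\label{eq:errME}
|\Phi(z)-\Phi^p_{ME}(z)|\le
\frac{Q\,M_p(|\kappa||z-c'|)}{p+1}\,\frac{q^{p+1}}{1-q}.
\end{equation}
\end{theorem}

\begin{proof}
Since $|\alpha_n|\le Qa^n$, the term of \eqref{eq:ME} with index $n>p$ has
modulus at most $QM_p(|\kappa||z-c'|)q^n/(p+1)$, by \eqref{eq:coef}. Sum over
$n>p$.
\end{proof}

\begin{theorem}\label{thm:LE}
If $\tilde q=|z-c|/\min_j|c-z_j|<1$ and $R=\max_j|c-z_j|$, then for every
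$p\ge0$,
\begin{equation}\label{eq:errLE}
|\Phi(z)-\Phi^p_{LE}(z)|\le
\frac{Q\,M_p(|\kappa|R)}{p+1}\,\frac{\tilde q^{\,p+1}}{1-\tilde q}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:coef}, the term of \eqref{eq:LE} with index $n>p$ has modulus at
most $QM_p(|\kappa|R)\tilde q^{\,n}/(p+1)$. Sum over $n>p$.
\end{proof}

\begin{theorem}\label{thm:shift}
Suppose that $\Re\tilde c'<\Re z$ and
$\hat q=\max_j|z_j-\tilde c'|/|z-\tilde c'|<1$. Then the shifted expansion
$\sum_{n\le p}\tilde\alpha_nF_n(z-\tilde c')$ satisfies \eqref{eq:errME} with
$\tilde c',\hat q$ in place of $c',q$. Under the hypothesis of
Theorem~\ref{thm:LE}, the shifted expansion
$\sum_{m\le p}\breve\beta_m(\tilde c-z)^m$ satisfies \eqref{eq:errLE}.
\end{theorem}

\begin{proof}
By \eqref{eq:M2M}, the first sum is the truncated multipole expansion about
$\tilde c'$. Since $z-\tilde c'\in\HH$, the proof of Theorem~\ref{thm:ME}
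applies to it. By \eqref{eq:L2L}, the second sum equals $\Phi^p_{LE}(z)$.
\end{proof}

\begin{theorem}\label{thm:M2L}
Suppose that $D=|c-c'|>a+b$. Then $q=a/|z-c'|$ and $\check q=b/(D-a)$ are less
than $1$, and for every $p\ge0$,
\[
|\Phi(z)-\Phi^p_{M2L}(z)|\le\frac{Q}{p+1}
\left[M_p(|\kappa||z-c'|)\,\frac{q^{p+1}}{1-q}
+M_p(|\kappa|D)\,\frac{D\,\check q^{\,p+1}}{D-a-b}\right].
\]
\end{theorem}

\begin{proof}
We have $|z-c'|\ge D-b>a$, so Theorem~\ref{thm:ME} bounds $\Phi-\Phi^p_{ME}$ by
the first term. The difference $\Phi^p_{ME}-\Phi^p_{M2L}$ consists of the terms
with $n>p$ and $m\le p$ omitted from \eqref{eq:M2L}. By \eqref{eq:coef}, its
modulus is at most $QM_p(|\kappa|D)/(p+1)$ times
\[
\sum_{n>p}\sum_{m\ge0}\binom{n+m}{m}\frac{a^mb^n}{D^{n+m}}
=\frac{D}{D-a}\sum_{n>p}\check q^{\,n}
=\frac{D\,\check q^{\,p+1}}{D-a-b}. \qedhere
\]
\end{proof}

The two shifts are exact. Thus Theorem~\ref{thm:M2L}, applied to the boxes
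between which the translation is made, also bounds the error of the whole chain
S2M, M2M, M2L, L2L.

\begin{remark}\label{rem:compare}
Theorems~\ref{thm:ME}--\ref{thm:M2L} give Theorems 3.1--3.5 of \cite{XWZC}.
Those are stated with a generic constant $C$ and no condition on $p$. Their
proofs use a coefficient bound that requires $p+1\ge e\rho$, where $\rho$ is
$|\kappa|$ times the relevant distance. In that range, \eqref{eq:M} replaces
their factor $C\max\{\rho^2,1\}$ by $\frac32\max\{\rho,1\}$. For unrestricted
$p$, \eqref{eq:M} gives their estimates with $C$ depending on $\rho$.
\end{remark}

\begin{remark}
Using \eqref{eq:key} instead of \eqref{eq:coef} in the proof of
Theorem~\ref{thm:ME} gives, for $q<1$ and every $p\ge0$,
\[
|\Phi(z)-\Phi^p_{ME}(z)|\le
Q\left[\frac{q^{p+1}}{4(1-q)}+\sum_{n>p}\frac{(|\kappa|a)^n}{n!}\right].
\]
Here the impedance is multiplied by the radius of the box rather than by the
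distance to the target. For $\tilde q<1$, the same bound holds for $\Phi^p_{LE}$
with $\tilde q,b$ in place of $q,a$.
\end{remark}

\section{An example}\label{sec:example}

We show that the qualification in Remark~\ref{rem:compare} cannot be removed.
For $n\ge2$, take
\[
\kappa=1+\ri/n,\qquad w=1-\ri\sqrt{n^2-1}.
\]
Then $|w|=n$, $\rho^2=|\kappa w|^2=n^2+1$, $\Im(\kappa w)<0$ and
$\Re(\kappa w)\le2$. Hence \eqref{eq:split} gives
\[
|w|^n|F_n(w)|\ge A_n:=\frac{n^n}{e^2\,n!}-\frac14 ,
\]
and $A_n$ grows exponentially with $n$.

Let $c'=-1/2$ and $z=c'+w$. Place one unit charge at a corner of the square with
center $c'$ and half-diagonal $a=1/4$, so that $q=1/(4n)$. Then
\[
|\Phi^n_{ME}(z)-\Phi^{n-1}_{ME}(z)|=a^n|F_n(w)|\ge A_nq^n .
\]
For $p=n-1$ or for $p=n$, the truncation error is therefore at least
$\frac12A_nq^{p+1}$. Consequently, no polynomial in $\rho$ can replace
$M_p(\rho)$ in \eqref{eq:errME} for all $p$.

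\section{Conclusion}\label{sec:conclusion}

For $Z>0$ and $\varepsilon>0$, the expansion theorem for the Robin half-plane
follows from a first-order equation and Taylor's theorem. One rotation of a line
of images then gives the lossless case and the truncation estimates for
separated sources and targets. We have considered truncation errors only, not
rounding errors or operation counts. Both arguments use a complex variable, and
we make no claim about the three-dimensional problem.

\appendix
\section*{Appendix A. Proof of Theorem \ref{thm:main}}
\setcounter{section}{1}\setcounter{equation}{0}

\begin{proof}
Let $w$ and $w-h$ lie in $\HH$, so that the segment between them does too. By
\eqref{eq:der} and \eqref{eq:rec} with $n=1$,
\[
\frac{d}{dt}\Big[e^{\kappa(1-t)h}F_0(w-th)\Big]
=he^{\kappa(1-t)h}\,(F_1-\kappa F_0)(w-th)
=\frac{h}{2\pi}\,\frac{e^{\kappa(1-t)h}}{w-th}.
\]
Integration over $0\le t\le1$ gives
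\begin{equation}\label{eq:segment}
F_0(w-h)=e^{\kappa h}F_0(w)
+\frac{h}{2\pi}\int_0^1\frac{e^{\kappa(1-t)h}}{w-th}\,dt .
\end{equation}
The right side is holomorphic in the whole disc $|h|<|w|$, because
$|w-th|\ge|w|-|h|>0$ there. It therefore equals its Taylor series about $h=0$ in
that disc. Since \eqref{eq:segment} holds for all small $h$, the coefficients
can be read from the left side, and by \eqref{eq:der} they are $F_n(w)$. This
proves \eqref{eq:taylor}.

For \eqref{eq:ME0}, take $w=y-\ri x$ and $h=\ri^{-1}(x'+\ri y')$. For
\eqref{eq:LE0}, take $w=-y'+\ri x'$ and $h=\ri(x+\ri y)$. With either choice,
$w\in\HH$ and $w-h=(y-y')-\ri(x-x')\in\HH$.
\end{proof}

\section*{Appendix B. Proof of Lemma \ref{lem:key}}

\begin{proof}
Since $\varepsilon>0$, we have
$(\lambda-\kappa)^{-1}=\ri\int_0^\infty e^{-\ri(\lambda-\kappa)t}\,dt$ for real
$\lambda$. Insert this in \eqref{eq:def}. The integrand of the double integral
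has modulus $\lambda^ne^{-\lambda\Re w-\varepsilon t}$, so we may integrate in
$\lambda$ first. With $\zeta=\ri t$, the result is \eqref{eq:image}.

Let $\theta=\arg w\in(-\frac\pi2,\frac\pi2)$ and
$\phi=\arg\kappa\in(0,\frac\pi2)$, so that $\sigma=1$ exactly when
$\theta+\phi<0$. Rotate the ray of integration from $\arg\zeta=\frac\pi2$ to the
ray
\[
L:\quad\arg\zeta=\theta+\frac\pi2+\sigma\pi .
\]
Both angles lie in $[\frac\pi2-\phi,\frac{3\pi}2-\phi]$, where
$|e^{\kappa\zeta}|\le1$. The integrand is thus $O(|\zeta|^{-2})$ in the swept
sector, and large arcs contribute nothing. The only pole, $\zeta=-w$, has
argument $\theta+\pi$ and residue $\kappa^ne^{-\kappa w}/n!$. It is crossed
exactly when $\sigma=1$, and the rotation is then counterclockwise. Hence
\[
F_n(w)-\ri\sigma\frac{\kappa^n}{n!}e^{-\kappa w}
=\frac1{2\pi}\int_L\frac{e^{\kappa\zeta}}{(w+\zeta)^{n+1}}\,d\zeta .
\]
On $L$ we have $\zeta=\pm\ri tw$ with $t\ge0$, so
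$|w+\zeta|=|w|\sqrt{1+t^2}$. As $n\ge1$, the right side has modulus at most
\[
\frac1{2\pi|w|^n}\int_0^\infty\frac{dt}{1+t^2}=\frac1{4|w|^n}.
\]
This is \eqref{eq:split}. Finally, when $\sigma=1$ the pole lies in the swept
sector, so $|e^{-\kappa w}|\le1$, and \eqref{eq:key} follows.
\end{proof}

\end{document}
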